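\documentclass[12pt,abstract=true]{scrreprt}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\sys}[1]{\textsc{#1}}

\title{The Limits of Chunk Scheduling in Swarming-based Live Streaming with a Persistent, Passive Source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the live streaming model of KhudaBukhsh et al., $M$ peers pull uncoded chunks at Poisson contact times, and a contacted peer keeps no record of the contact. The server feeds one peer, which it redraws with a small probability $\varepsilon$ per chunk. We determine the least playback loss of any pull strategy as $M\to\infty$ with $\varepsilon\ln M\to0$, when contacts follow the degree-based mean-field rule at bounded rates no smaller than the stream rate. No independence between buffers is assumed. The optimal loss is an explicit staircase in the buffer length, which we identify everywhere except at its jumps. If all peers have rate $\lambda$, a small fixed loss $\delta$ requires $\log^*(1/\delta)+O(1)$ times the spreading time of a single chunk when $\lambda>1$, and about $2/\delta$ times that when $\lambda=1$. The lower bound allows unlimited memory and control information. The matching strategy is memoryless, but uses a clock and peer identities. We also show that, on graphs with bounded contact rates and minimum degree $d\to\infty$, no mixture of latest-deadline-first and earliest-deadline-first peers gets below the first step of the staircase with a buffer of length $o((\ln d)/\varepsilon)$.
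\end{abstract}

\tableofcontents

\chapter{Introduction}

Live video reaches a large audience cheaply when the viewers pass it on to one another. In a swarming system the stream is cut into chunks, and each peer repeatedly contacts a neighbour and pulls a chunk that it lacks. A chunk that has not arrived by its playback time is lost. A longer buffer gives chunks more time to travel, but puts the viewer further behind the live event. The scheduling strategy decides how much loss must be accepted for a given buffer.

KhudaBukhsh, R\"uckert, Wulfheide, Hausheer and Koeppl~\cite{K16,K18} model such a system as a contact process on a graph with heterogeneous degrees. Their strategy \sys{SchedMix} lets strong peers play \emph{latest deadline first} (LDF) and weak peers \emph{earliest deadline first} (EDF). They support it with mean-field recursions and simulations, and suggest more elaborate strategies as future work. We ask how much any strategy could gain in their model.

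The answer depends on a feature that the recursions average out. In earlier models~\cite{Zhou,Ying} the server gives every chunk to a new random peer. In~\cite{K18} it keeps feeding the same peer, the \emph{source}, until the connection breaks, which has a small probability $\varepsilon$ per chunk. The whole stream must then be pulled out of one buffer, by peers who do not know what the others have just taken. Some chunks are taken twice and others not at all. Among $M$ peers, news of an omission takes time of order $\ln M$ to reach the next requester.

Our contribution has two parts. In both, chunks are uncoded, and a peer is \emph{passive} when contacted: it serves the request and keeps no record of it. Time is scaled so that the stream has rate $1$.

(1) We find the optimal loss over all pull strategies. Let peer $v$ make contacts at a bounded rate $\lambda_v\ge1$, each with a target drawn in proportion to these rates, and put $\rho=\sum_v\lambda_v^2/\sum_v\lambda_v$. Suppose that $M\to\infty$, that $\varepsilon\ln M\to0$, and that the buffer length is $n\sim\beta(\ln M)/\rho$ with $\beta$ not an integer. Then the optimal loss is
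\[
\frac1M\sum_v\delta_{\lfloor\beta\rfloor}(\lambda_v)+o(1),
\qquad\text{where}\qquad
\delta_R(\sigma)=\sup_{K\ge1}\frac{\varphi^R(K)-\sigma}{K}
\]
and $\varphi^R$ is the $R$-th iterate of $\varphi(K)=1+\ln K$. In particular, no buffer of length $O(\ln M)$ gives vanishing loss. For equal rates $\lambda>1$, a fixed loss $\delta$ needs a buffer of $(\log^*(1/\delta)+O(1))(\ln M)/\lambda$. The costs of size and of reliability thus multiply, whereas they add in the known mean-field analysis of a server that changes peer with every chunk~\cite{Ying}. Our optimal strategy uses a clock and peer identities, which the selection functions of~\cite{K18} do not. The lower bound has a non-asymptotic form valid on every graph.

(2) We show that mixing LDF and EDF cannot descend this staircase. On any graphs with bounded contact rates and minimum degree $d\to\infty$, every assignment of the two rules has loss at least $M^{-1}\sum_v\delta_1(\lambda_v)-o(1)$, provided that $\varepsilon n=o(\ln d)$. For $\varepsilon=0$ this covers all buffer lengths.

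For example, take a large complete graph with contact rate $2$ and $\varepsilon=0$. Every mixture loses at least $13.5\%$ of the stream in the limit. The optimal limiting loss is about $2\%$ for $2<\beta<3$, and about $0.02\%$ for $3<\beta<4$.

Chapter~\ref{ch:model} sets up the model. Chapter~\ref{ch:lower} proves the two lower bounds, and Chapter~\ref{ch:upper} constructs the optimal strategy. Earlier work is reviewed in Chapter~\ref{ch:related}, and Chapter~\ref{ch:discussion} discusses the scope of the results. The lemmas are proved in the appendix.

\chapter{Model}\label{ch:model}

We write $\Prob$ and $\E$ for probability and expectation, and $\mathbf 1$ for the all-ones vector. The number of times $\ln$ must be applied to $x$ to obtain a value at most $1$ is $\log^*x$.

\section{The approach}

We work with the stochastic process itself. For the lower bounds we watch only the contacts directed at the source. Almost all of them are causally unrelated to the other recent ones, so each chunk is requested in a few rounds, with no feedback within a round. The best division of the requests among these rounds is a one-dimensional control problem, which we solve. For the upper bound we show that one round is also long enough to deliver every chunk that has left the source to almost all peers. The gaps in a peer's own buffer then supply the feedback.

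\section{The network}

Let $V$ be a set of $M$ peers and $Q=(q_{vu})$ a symmetric nonnegative matrix. Peer $v$ contacts peer $u$ at the points of a Poisson process of rate $q_{vu}$, independently over ordered pairs. The \emph{contact rate} of $v$ is $\lambda_v=\sum_uq_{vu}>0$. By symmetry it is also the rate at which $v$ is contacted. Let $\Lambda\ge1$ be an upper bound on these rates, let $\rho\le\Lambda$ be the largest eigenvalue of $Q$, and put
\[
d=\min\{\lambda_u/q_{vu}:q_{vu}>0\}\le M .
\]

\paragraph{Examples} The graph model of~\cite{K18} has $Q=\varsigma A$, where $A$ is the adjacency matrix and $\varsigma>0$. Here $\lambda_v=\varsigma\deg(v)$, and $d$ is the minimum degree.

In the \emph{mean-field network}, every contact has a fresh, size-biased target:
\[
q_{vu}=\lambda_v\,\mu(u),\qquad \mu(u)=\lambda_u/S,\qquad S=\sum_w\lambda_w .
\]
This is the contact rule behind the mean-field analysis in~\cite{K18}. The vector $\mu$ is an eigenvector with eigenvalue $\rho=\sum_v\lambda_v^2/S$. If all rates lie in $[1,\Lambda]$, then $d\ge M/\Lambda$. Equal rates give the complete graph, up to self-contacts, which transfer nothing.

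\section{The peer-to-peer communication system}

At time $c=0,1,2,\dots$ the server gives chunk $c$ to a peer $s_c$, which is the \emph{source} during $[c,c+1)$. The peer $s_0$ is uniform. With probability $\varepsilon$ the peer $s_{c+1}$ is redrawn uniformly, and otherwise $s_{c+1}=s_c$. These choices are independent of the contacts. Contacts initiated by the current source are ignored.

Buffers start empty. Chunk $c$ has buffer index $i$ during $[c+i-1,c+i)$, and is played and deleted at time $c+n$. Index $1$ is reserved for the server, so the source can be recognised from its buffer. When $v$ contacts $u$, a chunk is \emph{useful} if it has index at least $2$, is held by $u$ and is missing at $v$. Peer $v$ downloads at most one useful chunk. Under LDF it takes the newest, and under EDF the oldest. This is the system of~\cite{K18} with deterministic shifting.

A general \emph{strategy} may give each peer an arbitrary memory besides its buffer. Initial memories may be random and correlated, but are independent of the contacts. When $v$ contacts $u$, the download and the new memory of $v$ are measurable functions of the time, the two identities, the entire states of both peers, and an independent uniform mark attached to the contact. The state of $u$ does not change. The selection functions $\alpha^v$ of~\cite{K18} are a special case. Let $L_c$ be the expected fraction of peers that lack chunk $c$ at its playback. The \emph{loss} of the strategy is
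\[
L=\limsup_{T\to\infty}\frac1T\sum_{c<T}L_c .
\]
Our lower bounds also hold for the lower limit.

\chapter{Analysis of the source bottleneck}\label{ch:lower}

\section{Requests with delayed feedback}

For $K\ge1$ let $\varphi(K)=1+\ln K$, so that $1\le\varphi(K)\le K$. For an integer $R\ge0$ and $\sigma>0$ define
\begin{equation}\label{eq:delta}
\delta_R(\sigma)=\sup_{K\ge1}\frac{\varphi^R(K)-\sigma}{K},
\qquad
\bar\delta_R=\frac1M\sum_{v\in V}\delta_R(\lambda_v).
\end{equation}
We have $\delta_0=1$, and $\delta_R(\sigma)$ is nonincreasing in $R$. As a supremum of affine functions with slopes in $[-1,0)$, it is convex, nonincreasing and $1$-Lipschitz in $\sigma$.

\begin{result}\label{res:schedule}
Let $R\ge1$ and $\sigma>0$. Given $a_1>0$, put
\[
a_{r+1}=e^{a_r}-1,\qquad x_0=1,\qquad x_r=e^{-(a_1+\dots+a_r)} .
\]
\begin{enumerate}
\item Exactly one $a_1$ satisfies $\sum_{r=1}^Ra_rx_{r-1}=\sigma$. For this choice, $\sigma-1\le a_1\le\sigma$ and $\delta_R(\sigma)=x_R>0$. In particular $\delta_1(\sigma)=e^{-\sigma}$.
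\item For fixed $\sigma>1$ we have $\log^*(1/\delta_R(\sigma))=R+O(1)$ as $R\to\infty$.
\item We have $\delta_R(1)\sim2/R$ as $R\to\infty$.
\end{enumerate}
\end{result}

We call $(a_1,\dots,a_R)$ the \emph{schedule with budget $\sigma$}. The proof uses the following lemma.

\begin{lemma}\label{lem:poisson}
Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_R$ be $\sigma$-fields. Suppose that $N_r$ is $\mathcal F_r$-measurable and that, given $\mathcal F_{r-1}$, it is Poisson with an $\mathcal F_{r-1}$-measurable mean. Then $N=N_1+\dots+N_R$ satisfies
\[
\E N+K\,\Prob(N=0)\ge\varphi^R(K)\qquad\text{for all }K\ge1 .
\]
\end{lemma}

\begin{proof}[Proof of Result~\ref{res:schedule}]
1. The recursion gives $a_{r+1}x_r=x_{r-1}-x_r$, and hence
\[
\sum_{r=1}^Ra_rx_{r-1}=a_1+1-x_{R-1}.
\]
The right side increases continuously and strictly from $0$ to $\infty$ with $a_1$. This determines $a_1$ and gives its bounds. Take $K=e^{a_R}=1+a_{R+1}$. Since $\varphi(1+a_{r+1})=1+a_r$, we have $\varphi^R(K)=1+a_1$, and so $\delta_R(\sigma)\ge x_{R-1}e^{-a_R}=x_R$.

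Conversely, apply Lemma~\ref{lem:poisson} with $N_r$ of mean $a_r$ if $N_1=\dots=N_{r-1}=0$, and of mean $0$ otherwise. It gives $\sigma+Kx_R\ge\varphi^R(K)$ for all $K\ge1$, so $\delta_R(\sigma)\le x_R$.

2. The $a_r$ increase, so $a_R\le\ln(1/x_R)\le Ra_R$. The upper estimate follows from $a_1\le\sigma$ and $a_{r+1}\le e^{a_r}$. Since $a_1\ge\sigma-1>0$, the sequence exceeds $2$ after a number of steps bounded in terms of $\sigma$. From then on $a_{r+1}-1\ge e^{a_r-1}$, which gives the lower estimate.

3. With $\psi(y)=\ln(1+y)$ we have $\delta_R(1)=\sup_{y\ge0}\psi^R(y)/(1+y)$. As $y\to0$, $1/\psi(y)-1/y\to1/2$, so $\psi^R(y)\sim2/R$ for each fixed $y>0$. Taking $y$ small gives $\liminf R\,\delta_R(1)\ge2$. The function $\psi^R$ is increasing and concave, and vanishes at $0$. Hence $\psi^R(y)\le\max(1,y)\psi^R(1)$, and $\delta_R(1)\le\psi^R(1)$.
\end{proof}

\paragraph{Interpretation of Result~\ref{res:schedule}} Suppose that a chunk may receive $\sigma$ Poisson requests on average, and that feedback arrives only between $R$ rounds. Then $\delta_R(\sigma)$ is the least probability that it is never requested. It is best to send a mean of $a_r$ requests in round $r$ if all earlier rounds failed. Table~\ref{tab:delta} lists some values.

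\begin{table}[ht]
\centering
\caption{Rounded values of $\delta_R(\sigma)$.}\label{tab:delta}
\begin{tabular}{lcccc}
\toprule
 & $R=1$ & $R=2$ & $R=3$ & $R=4$\\
\midrule
$\sigma=1$ & $0.368$ & $0.264$ & $0.212$ & $0.179$\\
$\sigma=2$ & $0.135$ & $0.021$ & $2.2\cdot10^{-4}$ & $5\cdot10^{-46}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Arbitrary strategies}\label{sec:arbitrary}

Let $\nu_s=(q_{vs}/\lambda_s)_{v\in V}$ be the law of a peer that contacts $s$. For $D>0$ put
\[
\kappa(D)=\max_{s\in V}\max\Bigl\{\nu_s^\top e^{DQ}\nu_s,\ \tfrac1M\mathbf 1^\top e^{DQ}\nu_s\Bigr\},
\qquad
\Delta(D)=2\Lambda^2D\,\kappa(D)+\frac1M .
\]
Both $\nu_s$ and $\mathbf 1/M$ have squared Euclidean norm at most $1/d$. Therefore
\begin{equation}\label{eq:kappa}
\kappa(D)\le e^{\rho D}/d .
\end{equation}

\begin{result}\label{res:lower}
Let $R\ge0$ be an integer and let $n\le(R+1)D$. On every network, every strategy has
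\[
L\ge\bar\delta_R-\varepsilon n-\Delta(D).
\]
\end{result}

The following terms are used in this proof and the next. Condition on the choices of the server, and cut the chunks $0,\dots,T-1$ at the redraws into \emph{stints}. The expected number of stints is at most $1+\varepsilon T$. Fix a stint, consisting of the chunks $b\le c<b+\ell$, all given to peer $s$.

A \emph{request} is a contact with target $s$ at a time at least $b$. All other contacts are \emph{ordinary}. A peer $v$ is \emph{reached at time $t$} by a request that $v_0$ made at time $t_0$ if, for some $j\ge0$, there are peers $v_1,\dots,v_j$ with $v_j=v$ and times $t_0<t_1<\dots<t_j<t$ such that $v_i$ makes an ordinary contact to $v_{i-1}$ at $t_i$. A request made by $v$ at time $t$ is \emph{informed} if $v$ is reached at time $t$ by a request made in $(t-D,t)$. Tracing a copy back to $s$ shows the following.
\begin{quote}
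$(*)$ A peer other than $s$ that holds a chunk of the stint has been reached by a request that downloaded this chunk.
\end{quote}

\begin{lemma}\label{lem:reach}
\begin{enumerate}
\item The expected number of informed requests in an interval of length $h$ is at most $h\Lambda^2D\kappa(D)$.
\item For fixed $t$, the expected fraction of peers reached at time $t$ by requests made in $[t-D,t)$ is at most $\Lambda D\kappa(D)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Result~\ref{res:lower}]
Let $\mathcal G_t$ be generated by the initial states, all ordinary contacts, and the requests up to time $t$, including their marks. For $t\in[b,b+\ell)$, run the system with the requests in $(t-D,t)$ deleted. Let $g(t,v,\xi)$ be the chunk, if any, that $v$ would download in this run by a request at time $t$ with mark $\xi$. Then $g(t,\cdot,\cdot)$ is $\mathcal G_{t-D}$-measurable.

By induction over the contacts, a peer can have different states in the two runs only if it has been reached by a deleted request. The state of $s$ is the same in both, since $s$ is passive and its own contacts are ignored. An uninformed request $(t,v,\xi)$ therefore downloads exactly $g(t,v,\xi)$.

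For $b\le c\le b+\ell-n$, let $N^c$ count the requests $(t,v,\xi)$ with $t\in[c,c+n-D)$ and $g(t,v,\xi)=c$. Divide this time range into $R$ consecutive intervals of length at most $D$. On an interval starting at $t'$, the function $g$ is $\mathcal G_{t'}$-measurable, while the requests form a marked Poisson process independent of $\mathcal G_{t'}$. The contribution of the interval to $N^c$ is thus conditionally Poisson, and Lemma~\ref{lem:poisson} applies to $N^c$.

Each request is counted for at most one chunk, so $\sum_c\E N^c\le\lambda_s\ell$. There are at least $\ell-n$ chunks under consideration, and $\varphi^R(K)\le K$. Hence
\[
\sum_c\Prob(N^c=0)\ge\sup_{K\ge1}\frac{(\ell-n)\varphi^R(K)-\lambda_s\ell}{K}\ge\ell\,\delta_R(\lambda_s)-n .
\]

Suppose that $N^c=0$ and that no informed request downloads $c$. Then $c$ does not leave $s$ before time $c+n-D$. By $(*)$, it is held at playback only by $s$ and by peers reached by requests made in $[c+n-D,c+n)$. Each informed request downloads at most one chunk. By Lemma~\ref{lem:reach}, the expected loss summed over the stint is therefore at least
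\[
\ell\,\delta_R(\lambda_s)-n-\ell\Lambda^2D\kappa(D)-\ell\Bigl(\Lambda D\kappa(D)+\frac1M\Bigr)
\ge\ell\bigl(\delta_R(\lambda_s)-\Delta(D)\bigr)-n .
\]
Sum over the stints and average over the choices of the server. Each $s_c$ is uniform, so $\sum_{c<T}L_c\ge T(\bar\delta_R-\Delta(D))-n(1+\varepsilon T)$. Divide by $T$ and let $T\to\infty$.
\end{proof}

\paragraph{Interpretation of Result~\ref{res:lower}} Fix $\Lambda$, let $d\to\infty$ and take $D=(\ln d)/(2\Lambda)$. Then $\Delta(D)\to0$ by~\eqref{eq:kappa}. If $n\le C\ln d$ and $\varepsilon n\to0$, every strategy has loss at least $\delta_{\lceil2\Lambda C\rceil}(\Lambda)-o(1)$, which stays away from zero.

\begin{remark}
On good expanders, $\ln d$ can be replaced by $\ln M$. Suppose that all contact rates equal a fixed $\lambda$, and let $\rho_2$ be the second largest eigenvalue of $Q$. Splitting off the constant eigenvector gives $\kappa(D)\le e^{\lambda D}/M+e^{\rho_2D}/d$. Consider $d$-regular graphs with $d\ge(\ln M)^2$ and second adjacency eigenvalue $O(\sqrt d)$. On them $\Delta(D)\to0$ for $D=\theta(\ln M)/\lambda$ with any fixed $\theta<1$. The lower bound in Result~\ref{res:staircase} below therefore holds on these sparse graphs as well.
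\end{remark}

\section{Mixed strategies: LDF, EDF and \sys{SchedMix}}

Suppose now that every peer plays either LDF or EDF. The assignment is fixed but arbitrary, and need not follow the degrees. Let $\lambda_s^{\mathrm{LDF}}\le\lambda_s$ be the sum of $q_{vs}$ over the LDF peers $v$.

\begin{result}\label{res:mix}
For every network, every assignment, every buffer length $n$ and every $D\ge1$,
\[
L\ge\frac1M\sum_{s\in V}e^{-\lambda_s^{\mathrm{LDF}}}-(1+2\varepsilon n)\Bigl(\frac1D+\Delta(D)\Bigr).
\]
The first term is at least $\bar\delta_1$. For fixed $\Lambda$ and $d\to\infty$, the choice $D=(\ln d)/(2\Lambda)$ makes the subtracted term $O((1+\varepsilon n)/\ln d)$.
\end{result}

\begin{proof}
Fix a stint as in Section~\ref{sec:arbitrary}. The \emph{release} of a chunk $c$ of the stint is its first download from $s$. It is \emph{early} if it happens before time $c+n-D$. By $(*)$ and Lemma~\ref{lem:reach}, the fractions of peers holding the chunks without an early release sum to at most $\ell(\Lambda D\kappa(D)+1/M)$ in expectation. We count the early releases in four groups.

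\emph{Informed requests.} All releases happen in $[b,b+\ell+n)$. The expected number made by informed requests is at most $(\ell+n)\Lambda^2D\kappa(D)$.

\emph{Uninformed EDF requests.} Suppose that an EDF request releases $c$ early, at time $t$. The requester holds all older unexpired chunks of the stint, so these have been released already. By $(*)$, an uninformed requester other than $s$ during $(t,t+D)$ lacks $c$, and $c$ has not yet expired. If that peer plays EDF, it can only take $c$ or an older chunk, and releases nothing from the stint. The releases in this group are thus at least $D$ apart. They lie in $[b,b+\ell+n-D)$, so there are at most $(\ell+n)/D$ of them.

\emph{Uninformed LDF requests from time $b+\ell$ on.} All unexpired chunks of the stint now have index at least $2$. The previous argument applies with ``newer'' in place of ``older''. It gives at most $n/D$ early releases.

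\emph{Uninformed LDF requests before time $b+\ell$.} If any chunk of the stint can be downloaded, the chunk at index $2$ belongs to the stint. It has been downloadable for less than one unit of time. Since $D\ge1$, an uninformed requester other than $s$ lacks it by $(*)$, and takes it. A release of $c$ in this group therefore requires an LDF request during $[c+1,c+2)$. This has probability $1-e^{-\lambda_s^{\mathrm{LDF}}}$.

Adding these bounds, the expected delivered fractions of the chunks in the stint sum to at most
\[
\ell\bigl(1-e^{-\lambda_s^{\mathrm{LDF}}}\bigr)+(\ell+2n)\Bigl(\frac1D+\Delta(D)\Bigr).
\]
Summing over the stints and averaging as before proves the inequality. The last claim follows from~\eqref{eq:kappa}.
\end{proof}

\paragraph{Interpretation of Result~\ref{res:mix}} The LDF peers give each chunk one unit of time to leave the source. One might expect the EDF peers to repair the gaps, but they all ask for the same gap until its repair has spread. In the mean-field network $\lambda_s^{\mathrm{LDF}}$ is $\lambda_s$ times the $\mu$-mass of the LDF peers, so moving peers to EDF only raises the bound.

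The mean-field formula of~\cite[Result~7]{K18} predicts that pure LDF meets any fixed loss target with a buffer of about $C\ln M$, where $C$ depends neither on the target nor on $\varepsilon$. Result~\ref{res:mix} shows that this fails for small $\varepsilon$ even in the mean-field network. With rates in $[1,\Lambda]$ and $M$ large, any mixture needs $n=\Omega((\ln M)/\varepsilon)$ to bring the loss below $e^{-\Lambda}/2$.

\chapter{Optimal scheduling in the mean-field network}\label{ch:upper}

We now show that Result~\ref{res:lower} gives both the heights and the widths of the steps correctly.

\begin{result}\label{res:staircase}
Fix $\Lambda\ge1$ and a non-integer $\beta>0$. Consider mean-field networks with all contact rates in $[1,\Lambda]$. Let $M\to\infty$ with $\varepsilon\ln M\to0$ and $\rho n/\ln M\to\beta$. Then
\[
\inf_{\text{strategies}}L=\bar\delta_{\lfloor\beta\rfloor}+o(1).
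\]
This value is attained, up to $o(1)$, by a randomised strategy whose choices depend only on the two buffers, the two identities, the time and the system parameters.
\end{result}

\section{Round-based strategy: \sys{SchedRound}}

A round must last only about $(\ln M)/\rho$. A chunk that has left the source must therefore spread at nearly the full exponential rate, although it shares the contacts with the rest of the stream. We give it top priority while it is rare, which costs the other chunks little. We stop this growth before different chunks begin to collide, and finish the delivery on reserved contacts in time $o(\ln M)$.

\paragraph{Parameters} Let $R=\lfloor\beta\rfloor\ge1$. Fix $\eta>0$ with $4\eta\le\delta_R(\Lambda)$ and $(1-\eta)\beta>R$. Put
\[
k=\lfloor(\ln M)^{1/3}\rfloor,\quad m=k^2,\quad \zeta=e^{-\sqrt k},\quad \rho'=(1-\eta)\rho,\quad \tau=\frac{\ln(\zeta^2M)}{\rho'} .
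\]
Choose a multiple $F$ of $m$ such that $F\le(\ln M)^2$, $F/\ln M\to\infty$ and $\varepsilon F\to0$. This is possible because $\varepsilon\ln M\to0$. Every peer has $1/(\Lambda M)\le\mu(v)\le\Lambda/M$, so we can partition $V$ into \emph{cells} $V_1,\dots,V_k$ with $|\mu(V_i)-1/k|\le\Lambda/M$.

\paragraph{Timetable} Divide time into \emph{epochs} of length $m$ and into \emph{frames} of length $F$. The chunks created in one epoch form a \emph{batch}. They are labelled by the pairs $(i,j)\in\{1,\dots,k\}^2$, and $i$ is the \emph{colour} of the chunk. From the end of its epoch, a batch goes through $R$ consecutive \emph{rounds}. Each round consists of
\begin{enumerate}
\item a \emph{release stage} of one epoch;
\item a \emph{growth stage} of length $\tau$, followed by a pause until an epoch boundary;
\item a \emph{pair stage} of one epoch;
\item a \emph{final stage} of one epoch.
\end{enumerate}
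For each $r$, at most one batch at a time is in any given one-epoch stage of round $r$. The last round ends before playback, because $m+R(\tau+4m)\le n$ for large $M$. A batch is \emph{active} if its creation and all its rounds fall in one frame. The other batches are ignored by all the rules below.

\paragraph{Chunk selection} Suppose that $v\in V_i$ contacts $u\in V_j$.
\begin{enumerate}
\item If $u$ is the source, let $(a_r)$ be the schedule with budget $(1-\eta)\lambda_u$. Give each useful chunk in the release stage of its round $r$ the weight $a_r/(m\lambda_u)$. If the weights sum to at most $1$, download one chunk with these probabilities, and none with the remaining probability. If they sum to more, download nothing.
\item If $u$ is not the source, then with probability $\eta$ this is a \emph{pair contact}. Choose $r\in\{1,\dots,R\}$ uniformly. Choose the label $(i,j)$, the label $(j,i)$ or a uniformly random label, each with probability $1/3$. Ask for the chunk with that label in the batch that is in the pair stage of round $r$, and download it if it is useful.
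\item Otherwise this is a \emph{main contact}. Download the newest useful chunk that is in a growth stage. If there is none, download the newest useful chunk of colour $j$ that is in a final stage, if there is one.
\end{enumerate}

The pair stage is what makes the delivery fast. Dividing the contacts equally among the $k^2$ chunks of a batch would give each a growth rate of order $1/k^2$. Confining chunk $(i,j)$ to the cells $V_i$ and $V_j$ takes a similar share of the contacts, but gives a growth rate of order $1/k$. Within one epoch the chunk fills almost all of $V_i$, and the other peers then fetch it from there.

\section{Playback performance}

Consider a frame during which the server makes no redraw, and let $s$ be its source. The active batches of this frame evolve independently of all earlier batches. Let $a_r$ and $x_r$ belong to the schedule with budget $(1-\eta)\lambda_s$. By Result~\ref{res:schedule}, the $a_r$ are bounded in terms of $R$ and $\Lambda$, and
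\begin{equation}\label{eq:slack}
x_R=\delta_R((1-\eta)\lambda_s)\ge\delta_R(\Lambda)\ge4\eta .
\end{equation}

As before, a chunk is \emph{released} when it is first downloaded from $s$. This can only happen in a release stage. A download of a chunk is \emph{fresh} if it occurs in the release or growth stage of the round in which that chunk is released. We follow two sets, which only grow during the frame.
\begin{itemize}
\item The set $H$ consists of $s$ and the peers that have made a fresh download.
\item The set $B$ consists of the peers that have fallen behind. A peer in $V_i$ joins $B$ if, at the end of a pair stage, it lacks a released chunk of colour $i$ from that batch. Any peer joins $B$ if, at the end of a final stage, it lacks a released chunk from that batch.
\end{itemize}
A \emph{failure} is any of the following events.
\begin{enumerate}
\item[(a)] $\mu(H)>\zeta$.
\item[(b)] The release stage of round $r$ of some batch ends, and the number of its chunks of some colour released in this stage differs from $(x_{r-1}-x_r)k$ by more than $k^{2/3}$.
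\item[(c)] A growth stage ends, and some chunk released in that round has fewer than $\zeta^{\Lambda+4}M$ holders other than $s$.
\item[(d)] $\mu(B)>\zeta$.
\end{enumerate}

\begin{lemma}\label{lem:failure}
For fixed $R$, $\Lambda$ and $\eta$, the probability of a failure during the frame tends to $0$, uniformly in the contact rates and in $s$.
\end{lemma}

\begin{proof}[Proof of Result~\ref{res:staircase}]
Let $R=\lfloor\beta\rfloor$ and $D=n/(R+1)$. Since $d\ge M/\Lambda$, inequality~\eqref{eq:kappa} gives $\Delta(D)\le M^{\beta/(R+1)-1+o(1)}\to0$. Also $\varepsilon n\to0$. Result~\ref{res:lower} now yields the lower bound.

The upper bound is trivial for $R=0$. For $R\ge1$ use \sys{SchedRound}. The inactive batches form a fraction $O((\ln M)/F)=o(1)$ of the stream, and a frame contains a redraw with probability at most $\varepsilon F=o(1)$. In a frame with neither a redraw nor a failure, at least $(1-x_R-Rk^{-1/3})m$ chunks of each active batch are released. They are held before playback by all peers outside $B$, and $|B|\le\Lambda\zeta M$. The source is uniform, so Lemma~\ref{lem:failure} gives
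\[
L\le\frac1M\sum_s\delta_R((1-\eta)\lambda_s)+o(1)\le\bar\delta_R+\eta\Lambda+o(1).
\]
Letting $\eta$ tend to $0$ sufficiently slowly completes the proof.
\end{proof}

\paragraph{Interpretation of Result~\ref{res:staircase}} Heterogeneity has two opposite effects. At a fixed mean contact rate, unequal rates increase $\rho$, so each step is reached with a shorter buffer. But $\delta_R$ is convex, so the steps lie at least as high as for equal rates. The reason is that a weak peer is sometimes the source.

\section{Buffer-size requirement}

\begin{result}\label{res:buffer}
Consider the mean-field network with all rates equal to a fixed $\lambda\ge1$, and let $\varepsilon\ln M\to0$. Fix a target $\delta\in(0,1)$ different from all $\delta_r(\lambda)$, and let $R(\delta)=\min\{r:\delta_r(\lambda)<\delta\}$. As $M\to\infty$, the least buffer length for which some strategy has $L\le\delta$ is
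\[
(R(\delta)+o(1))\,\frac{\ln M}{\lambda}.
\]
As $\delta\to0$, we have $R(\delta)=\log^*(1/\delta)+O(1)$ if $\lambda>1$, and $R(\delta)\sim2/\delta$ if $\lambda=1$.
\end{result}

\begin{proof}
Write $R=R(\delta)$ and fix $\theta\in(0,1)$. By Result~\ref{res:staircase}, a buffer of length $\lceil(R+\theta)(\ln M)/\lambda\rceil$ suffices for large $M$. For $n\le(R-\theta)(\ln M)/\lambda$, apply Result~\ref{res:lower} with $R-1$ in place of $R$ and $D=(1-\theta/R)(\ln M)/\lambda$. It gives $L\ge\delta_{R-1}(\lambda)-o(1)>\delta$. The behaviour of $R(\delta)$ follows from Result~\ref{res:schedule}.
\end{proof}

\chapter{Related Work}\label{ch:related}

Zhou, Chiu and Lui~\cite{Zhou} introduced the recursions for buffer probabilities under LDF and EDF, and Zhao, Lui and Chiu~\cite{Zhao} searched for optimal priority orders in a population model. The closest results on buffer size are those of Ying, Srikant and Shakkottai~\cite{Ying}. They assume one contact per slot, a new source for every chunk and independent buffer entries. They prove that a hybrid of LDF and EDF needs a buffer of only $O(\log M+\log(1/\delta))$, and that every policy needs $\log_2M+\log_2(1-\delta)$. With a persistent source and Poisson contacts of the same mean rate, Result~\ref{res:buffer} gives about $(2/\delta)\ln M$ instead. Our model, including the persistent source and the idea of assigning LDF and EDF to different peers, comes from KhudaBukhsh et al.~\cite{K16,K18}.

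Delay bounds that hold for all schedules usually count how fast copies can multiply. See Liu~\cite{Liu}, Bianchi et al.~\cite{Bianchi} and, for heterogeneous peers, Mathieu~\cite{Mathieu}. In our model that argument gives the case $R=0$ of Result~\ref{res:lower}. Bonald et al.~\cite{Bonald} show that pushing the latest useful chunk achieves the optimal rate, with a delay optimal up to an additive constant. A source that pushes chooses what it sends, so the further steps of the staircase do not arise there. To our knowledge they have not been identified before.

Sanghavi, Hajek and Massouli\'e~\cite{SHM} prove that pulling is slow by a factor of order $\log M$ when the choice of piece ignores the target's state. Result~\ref{res:lower} lets the requester read that entire state. The same authors find a delivered fraction of the form $1-e^{-l}$ for newest-first pushing, which resembles our first step. The behaviour of EDF peers in Result~\ref{res:mix} is akin to their sequential pull, and to the missing piece syndrome of Hajek and Zhu~\cite{HZ}. On the practical side, Liang, Guo and Liu~\cite{Liang} observed in experiments that scheduling and bandwidth at the source strongly affect performance.

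Several of our tools have antecedents elsewhere. Spending exponentially more effort on the few cases left over from each round gives the $\log^*$ bounds of Lenzen and Wattenhofer~\cite{LW} for parallel load balancing. It also gives the iterated exponential error decay in feedback communication, for which see Gallager and Nakibo\u{g}lu~\cite{GN}. A recursion of the form $a_{r+1}=e^{a_r}-1$ appears in the theory of optimal inspection times~\cite{BHP}. What we add is the reduction of arbitrary swarming strategies to such a problem, with the exact round length and a matching strategy. Our final stage, in which each cell serves one colour, follows the stripes of SplitStream~\cite{Split} and the \sys{Advocate} rule of~\cite{SHM}.

\chapter{Discussion}\label{ch:discussion}

With a persistent, passive source and many potential requesters, the loss is governed by the number of feedback rounds that fit in the buffer. Mixtures of LDF and EDF benefit from at most one round. In the mean-field network, under the assumptions of Result~\ref{res:staircase}, \sys{SchedRound} uses all of them and is asymptotically optimal.

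The lower bounds are informative when degrees are large and contact rates are bounded. They do not conflict with the simulations in~\cite{K18}, where the same neighbours return to the source many times during the life of a chunk. They also do not apply to a source that records its uploads, pushes chunks or sends coded data. This suggests that a small change at the source can be worth more than any refinement of scheduling at the peers. \sys{SchedRound} itself is meant to establish the limit, and our error terms for it decay too slowly for practical use.

Three questions remain open. We do not know whether the staircase can be attained without a clock and peer identities, that is, by the selection functions of~\cite{K18}. On sparse expanders we have proved only the lower bound. Finally, for integer $\beta\ge1$ our results only place the optimal loss between $\bar\delta_\beta$ and $\bar\delta_{\beta-1}$, up to $o(1)$, and leave the shape of the transition undetermined.

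\appendix
\chapter{Appendix}

\section{Appendix: Requests at the source}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
For $K\ge1$, the minimum of $a+Ke^{-a}$ over $a\ge0$ is $\varphi(K)$. Let $A_r$ be the conditional mean of $N_r$. Let $I_r$ be the indicator of $N_1=\dots=N_r=0$, with $I_0=1$. For every $K'\ge1$,
\[
\E[N_r+K'I_r\mid\mathcal F_{r-1}]\ge I_{r-1}\bigl(A_r+K'e^{-A_r}\bigr)\ge\varphi(K')\,I_{r-1}.
\]
Apply this for $r=R,R-1,\dots,1$ with $K'=\varphi^{R-r}(K)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reach}]
In an interval of length $y\le D$, the expected number of time-ordered chains of $j$ ordinary contacts leading from $w$ to $v$ is at most $y^j(Q^j)_{vw}/j!$. Some chain therefore exists with probability at most $(e^{DQ})_{vw}$.

The requests are independent of the ordinary contacts, and those of $w$ form a Poisson process of rate $\lambda_s\nu_s(w)$. Count pairs of distinct requests less than $D$ apart, such that the later one lies in the given interval and its requester is reached by the earlier one. Their expected number is at most
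\[
hD\sum_{v,w}\lambda_s\nu_s(v)\,(e^{DQ})_{vw}\,\lambda_s\nu_s(w)\le h\Lambda^2D\kappa(D).
\]
This proves the first claim. Similarly, the expected number of peers in the second claim is at most $D\lambda_s\mathbf 1^\top e^{DQ}\nu_s\le M\Lambda D\kappa(D)$.
\end{proof}

\section{Appendix: Analysis of \sys{SchedRound}}

\begin{proof}[Proof of Lemma~\ref{lem:failure}]
Constants may depend on $R$, $\Lambda$ and $\eta$, and $M$ is large. Call a quantity \emph{negligible} if it is $O((\ln M)^{-C})$ for every $C$. Examples are $\zeta$ and $e^{-k^{1/3}}$. The numbers of chunks, stages and colours in a frame are polynomial in $\ln M$, so union bounds over them preserve negligibility.

Let $T^*$ be the time of the first failure, or the end of the frame if there is none. We show that each type of failure has negligible probability of occurring at $T^*$. All processes are stopped at $T^*$, and all bounds on rates refer to times before $T^*$. Note that $B$ changes only at epoch boundaries, and that a peer outside $B$ holds every chunk released in a round that has ended.

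\medskip\noindent\emph{Failure (a).}
A fresh download in a release stage is made from $s$. A fresh download in a growth stage is made by a main contact. Every member of $H\setminus\{s\}$ is therefore linked to a peer that contacted $s$ by a possibly empty chain of main contacts. The chain lies within the $\tau$ time units that follow the epoch of the contact with $s$.

Main contacts have rates at most $(1-\eta)q_{vu}$ and are independent of the contacts with $s$. Counting chains as in Lemma~\ref{lem:reach}, the expected $\mu$-mass linked to one contact by $v$ is at most
\[
\sum_w\mu(w)\bigl(e^{(1-\eta)\tau Q}\bigr)_{wv}=\mu(v)e^{\rho'\tau}\le\Lambda\zeta^2 .
\]
The source is contacted at most $\Lambda F$ times in expectation. Hence $\E\mu(H)\le\Lambda/M+\Lambda^2F\zeta^2$, and by Markov's inequality failure~(a) has negligible probability.

\medskip\noindent\emph{Failure (b).}
Before $T^*$, a peer outside $B$ lacks at most $(x_{r-1}+Rk^{-1/3})m$ chunks of the batch that is in the release stage of round $r$. When it contacts $s$, its weights sum to at most
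\[
\frac1{\lambda_s}\sum_{r=1}^Ra_r\bigl(x_{r-1}+Rk^{-1/3}\bigr)=1-\eta+o(1)<1 .
\]
An unreleased chunk in a release stage is useful to every peer other than $s$, and $\mu(B\cup\{s\})\le2\zeta$. In round $r$ its conditional rate of release therefore lies between $(1-2\zeta)a_r/m$ and $a_r/m$.

Compare this with an ideal process in which the chunks are released independently, at rate exactly $a_r/m$ during the release stage of round $r$. While the two sets of released chunks agree, their jump rates differ in total by at most $2\zeta\sum_ra_r$. The processes can thus be coupled to agree up to $T^*$, except with probability $O(F\zeta)$. In the ideal process, each count in~(b) is binomial with parameters $k$ and $x_{r-1}-x_r$. By Hoeffding's inequality it deviates from its mean by more than $k^{2/3}$ with probability at most $2e^{-2k^{1/3}}$, which is negligible.

\medskip\noindent\emph{Failure (c).}
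Fix a chunk $c$. Call a peer a \emph{carrier} if it has made exactly one fresh download in the frame, and that download was $c$. A fresh download requires a target in $H$, so any given peer makes them at rate at most $\Lambda\zeta$. Members of $H$ contact $s$ at total rate at most $\Lambda\zeta$. Except with probability $O(F\zeta)$, the peer that releases $c$ is therefore a carrier when the following growth stage begins.

During that stage let $Z$ be the sum of $\lambda_u$ over the carriers $u$. Suppose that $v\notin H\cup B$ makes a main contact to a carrier $u$. Any growth-stage chunk other than $c$ held by $u$ was released in a round that has ended, so $v$ holds it. Since $v\notin H$, it lacks $c$. It therefore downloads $c$ and becomes a carrier. Thus each $v\notin H\cup B$ becomes a carrier at rate at least $(1-\eta)\lambda_vZ/S$.

In total, carriers are gained at rate at least $(1-\eta)(1-2\zeta)Z\ge Z/2$. There are at most $Z$ carriers, so they are lost at rate at most $\Lambda\zeta Z$. Each change in their number is thus a loss with conditional probability at most $2\Lambda\zeta$.

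Let $N_0=\lceil3\Lambda\rceil$. Except with negligible probability, the first $N_0$ changes are gains and occur within time $\sqrt k$. Let $t_1$ be the first time in the stage at which there are at least $N_0$ carriers. By comparison with a biased random walk, their number later falls below $N_0$ with probability $O(\zeta)$.

While there are at least $N_0$ carriers, we have $Z\ge3\Lambda$. Put $f=1/(Z-\Lambda)$. Gaining the carrier $v$ changes $f$ by
\[
-\frac{\lambda_v}{(Z-\Lambda)(Z-\Lambda+\lambda_v)}\le-\frac{\lambda_vf}{Z},
\]
and losing a carrier increases $f$ by at most $\Lambda f/(Z-2\Lambda)\le3\Lambda f/Z$. Gains other than those counted above only decrease $f$. The drift of $f$ is therefore at most
\[
-(1-\eta)f\sum_{v\notin H\cup B}\frac{\lambda_v^2}{S}+3\Lambda^2\zeta f\le-(\rho'-5\Lambda^2\zeta)f .
\]
It follows that $e^{(\rho'-5\Lambda^2\zeta)(t-t_1)}f$ is a nonnegative supermartingale, when stopped at $T^*$, at the end of the stage, or at the first time with fewer than $N_0$ carriers. It starts below $1$, so its final value exceeds $1/\zeta$ with probability at most $\zeta$.

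Outside these negligible events, if the stage ends no later than $T^*$, then at its end
\[
Z\ge\zeta\,e^{(\rho'-5\Lambda^2\zeta)(\tau-\sqrt k)}\ge\tfrac12\zeta^{\Lambda+3}M .
\]
Here we used $e^{\rho'\tau}=\zeta^2M$, $\rho'\le\Lambda$ and $\zeta\tau\to0$. The number of carriers is at least $Z/\Lambda\ge\zeta^{\Lambda+4}M$, as required.

\medskip\noindent\emph{Failure (d).}
We show that each peer joins $B$ at or before $T^*$ with probability $e^{-\Omega(k)}$. The expected value of $\mu(B)$ at $T^*$ is then $e^{-\Omega(k)}$. Since $\zeta=e^{-\sqrt k}$, Markov's inequality will complete the proof.

First consider a pair stage that ends no later than $T^*$, and a chunk $c$ with label $(i,j)$ released in the same round. It starts the stage with at least $\zeta^{\Lambda+4}M$ holders other than $s$. Put $W_i=V_i\setminus\{s\}$, so that $|W_i|\ge M/(2\Lambda k)$, and let $\gamma=\eta/(3R\Lambda)$. For $v,u\ne s$, peer $v$ asks $u$ for $c$ at rate at least $\gamma/(mM)$. The rate is at least $\gamma/M$ if one of them lies in $W_i$ and the other in $W_j$. These are independent Poisson processes, unaffected by the other chunks.

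After one unit of time, each peer of $W_i$ either held $c$ at the start or has asked an initial holder for it with probability at least $1-\exp(-\gamma\zeta^{\Lambda+4}/m)\ge2\zeta^{\Lambda+5}$. These events are independent. By the Chernoff bound, a fraction at least $\zeta^{\Lambda+5}$ of $W_i$ then holds $c$, except with probability $\exp(-M^{1-o(1)})$.

Suppose next that a fraction at least $y\ge\zeta^{\Lambda+5}$ of one of the sets $W_i,W_j$ holds $c$. (The two sets coincide if $i=j$.) During a further time $8\Lambda k/\gamma$, each peer in the other set asks one of these holders for $c$, independently, with probability at least
\[
1-e^{-4y}\ge\tfrac54\min\{2y,\tfrac12\}.
\]
With the same error bound, a fraction at least $\min\{2y,1/2\}$ of that set then holds $c$. After $O(\sqrt k)$ such steps, half of $W_j$ holds $c$. This takes time $O(k^{3/2})\le m/2$. In the remaining half of the epoch, a given peer of $W_i$ fails to obtain $c$ with probability at most $e^{-\gamma k/(8\Lambda)}$.

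Now consider the final stages of an epoch that ends no later than $T^*$. Fix a colour $i$ and a peer $v\ne s$ that is outside $B$ during this epoch. Among the batches now in a final stage, the released chunks of colour $i$ that $v$ lacks were all released in their current round. There is at most one such batch for each $r$. Since failure~(b) has not occurred, \eqref{eq:slack} bounds the number of these chunks by
\[
\sum_{r=1}^R\bigl((x_{r-1}-x_r)k+k^{2/3}\bigr)=(1-x_R)k+Rk^{2/3}\le(1-3\eta)k .
\]
A peer $u\in V_i\setminus(H\cup B)$ holds all of them, because $u\notin B$. It holds no growth-stage chunk that $v$ lacks, because $u\notin H$ and $v\notin B$. Every main contact from $v$ to such a peer therefore delivers one of the missing chunks, until none is left. As $\lambda_v\ge1$, these contacts occur at rate at least
\[
(1-\eta)\bigl(\mu(V_i)-2\zeta\bigr)\ge(1-2\eta)/k .
\]
The probability that $v$ still lacks one of the chunks after time $m=k^2$ is thus at most the probability that a Poisson variable of mean $(1-2\eta)k$ is below $(1-3\eta)k$. This is $e^{-\Omega(k)}$. A union bound over chunks, epochs and colours gives the claimed bound for each peer.
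\end{proof}

\end{document}
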